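# How much of the Pareto frontier is hidden from the deterministic information bottleneck?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressing data $X$ into a summary $Z$ trades the entropy $H(Z)$ against the information $I(Z,Y)$ kept about a class label $Y$. The deterministic information bottleneck (DIB) explores this tradeoff by maximizing $I(Z,Y)-\beta H(Z)$, and it jumps over parts of the Pareto frontier as $\beta$ varies. How much does it miss? We answer this for every binary classification task whose class probability $W=P(Y{=}1|X)$ has a smooth density on a closed interval. At high resolution, the fraction of entropies that no $\beta$ can reach is exactly the harmonic mean of the density divided by its arithmetic mean, both taken in the coordinate $2\arcsin\sqrt W$. Every fraction from 0 to 1 occurs. When the fraction is positive, we find the asymptotic location and size of every phase transition. When it is also below 1, we find the frontier to second order. It eventually has no convex segments, and consists of strictly concave arcs that meet in notches. For the toy example of Tegmark and Wu, whose frontier looks almost entirely hidden at low resolution, the hidden fraction is zero.

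## I. Introduction

Anyone who summarizes data must decide how much detail to keep. If $X$ is an image and $Y\in\{1,2\}$ says whether it shows a cat or a dog, a summary $Z=g(X)$ might be a best guess, or one of many degrees of confidence. The best discrete summaries of each size trace out the Pareto frontier

$$I_*(H)\equiv\sup\{I(Z,Y):Z=g(X),\ H(Z)\le H\}.\tag{1}$$

The usual way to look for them is the DIB method [2], which maximizes $I(Z,Y)-\beta H(Z)$. Call an entropy value *visible* if it is the entropy of a DIB optimum for some $\beta>0$, and *hidden* otherwise. We ask for the **hidden fraction**

$$\lim_{T\to\infty}\frac1T\,\bigl|\{H\in[0,T]:H\text{ is hidden}\}\bigr|,\tag{2}$$

where $|\cdot|$ is Lebesgue measure. We will show that if $W\equiv P(Y{=}1|X)$ has a smooth density $\rho$ on a closed interval, then this limit exists and equals

$$\eta\equiv\left(\int\frac{dw}{\sqrt{w(1-w)}}\right)^{2}\Big/\int\frac{dw}{w(1-w)\rho(w)}.\tag{3}$$

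Both integrals run over that interval, and $\eta=0$ if the second diverges.

### A. Objectives & relation to prior work

Our question comes from Tegmark and Wu [1], who showed that the frontier is spanned by binnings of $W$ and computed it for four tasks. Each frontier resembled a circus tent. Long convex segments, invisible to DIB, hung between "corners" that maximize $I(Z,Y)$ for a fixed number of bins (the problem solved in [3]).

Kinks in the DIB curve have been used to choose the number of clusters [4]. Tan, Tegmark and Chuang [5] mapped frontiers for discrete $X$ and found them empirically to be mostly convex. More recent work [6] reports both cornered and concave frontiers, and derives a cube-root law for placing a fixed number of bins.

The closest theorems concern entropy-constrained quantization with squared error. Gish and Pierce [7] found the leading high-resolution term, attained by bins of equal width. Gray, Linder and Li [8] treated this term in the Lagrangian form that we also use. György and Linder [9] solved the uniform source exactly, and their curve meets its convex hull only at the entropies $\ln M$ for integer $M$. The number of bins in Lagrangian optima is studied in [10].

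The leading term cannot determine what is hidden, because it is a convex function of $H$ and the jumps come from small corrections to it. Our objective is to control these corrections. To our knowledge, the hidden fraction has not been studied before, and our formula is also new for squared error. Table I summarizes the answer.

| Smooth density of $W$ on $[w_-,w_+]$ | Hidden fraction |
|---|---|
| Proportional to $1/\sqrt{w(1-w)}$, with $0<w_-<w_+<1$ | $1$ |
| Any other positive density, with $0<w_-<w_+<1$ | Strictly between $0$ and $1$ |
| Has a zero, or $w_-=0$, or $w_+=1$ | $0$ |

*Table I: The three cases of equation (3).*

Section II proves the formula and determines the shape of the frontier. Section III works through examples, and Section IV discusses what remains open. Two supporting theorems are proved in the appendices.

## II. Method

We first choose a coordinate in which optimal bins have nearly equal widths. We then compute how much entropy DIB can gain by moving bin boundaries continuously, and show that it gains the rest in jumps. Logarithms are natural. "Smooth" means $C^\infty$, up to the endpoints on a closed interval.

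### A. Choosing the coordinate

Let $d(w\|c)$ be the binary Kullback–Leibler divergence. The information lost by $Z$ is

$$D(Z)\equiv I(X,Y)-I(Z,Y)=\mathbb E\,d\bigl(W\,\|\,\mathbb E[W|Z]\bigr).$$

Write $D_*(H)\equiv I(X,Y)-I_*(H)$. DIB minimizes $F_\beta\equiv D+\beta H$, and we denote the minimum by $L(\beta)$. This function is concave. Wherever $L'(\beta)$ exists, it is the entropy of every optimum.

Let $f$ be the density of the Fisher arc length $\Theta\equiv2\arcsin\sqrt W\in[0,\pi]$. The inverse map $w(\theta)=\sin^2(\theta/2)$ satisfies $w'^2=w(1-w)$. If $\Theta$ ranges over an interval of length $\ell$, equation (3) becomes

$$\eta=\ell^2/R,\qquad R\equiv\int\frac{d\theta}{f(\theta)}.\tag{4}$$

This is the harmonic mean $\ell/R$ of $f$ divided by its arithmetic mean $1/\ell$. Hence $\eta\le1$, with equality only for constant $f$.

A *binning* is a partition into finitely many intervals. A bin $S$ has mass $P=\int_Sf$, class probability $c=\int_Sfw/P$, and loss

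$$D(S)=\int_Sf\,d(w\|c)=\min_{c'}\int_Sf\,d(w\|c').$$

It contributes $D(S)-\beta P\ln P$ to $F_\beta$. By Theorem A in Appendix A, binnings account for the whole frontier and for every visible entropy.

The natural bin width will turn out to be

$$\Delta\equiv\sqrt{12\beta}.$$

For a first bound on $L$, take a bin of midpoint $m$ and width $\delta$. Concavity of the sine gives $\sin\theta\le2\sin m$ on the bin, so $|w-w(m)|\le\frac\delta2\sin m$. The inequality

$$d(w\|c)\le\frac{(w-c)^2}{c(1-c)},\tag{5}$$

applied with $c=w(m)$, gives $D(S)\le P\delta^2$. Cutting $[0,\pi]$ into $\lceil\pi/\Delta\rceil$ equal bins therefore shows that

$$L(\beta)\le\beta\left[\tfrac12\ln(1/\beta)+O(1)\right]\quad\text{as }\beta\to0.\tag{6}$$

### B. The cost of moving bin boundaries

Fix a compact interval $J_0\subset(0,\pi)$ on which $f$ is smooth and positive. We consider binnings of a subinterval $J$ with $|J|\ge|J_0|/2$. All estimates are for $\Delta\to0$ and are uniform in $J$.

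For a narrow bin, the quantities $P/\delta$, $D(S)/P$ and $\delta^{-1}\int_Sf\ln f$ are smooth in $(m,\delta)$ and even in $\delta$. To see this, substitute $\theta=m+\delta s$ with $|s|\le1/2$. Since $d(w\|c)=(w-c)^2/[2c(1-c)]+O(|w-c|^3)$, Taylor's theorem gives

$$D(S)=\frac{P\delta^2}{24}+\delta^5A_1,\qquad\int_Sf\ln f-P\ln\frac P\delta=\delta^3A_2,\tag{7}$$

where $A_1$ and $A_2$ are smooth functions of $(m,\delta)$.

Define the *excess cost* of a bin by

$$\gamma(S)\equiv\frac{D(S)}\beta-P\ln P+\int_Sf\ln f+P\left(\ln\Delta-\tfrac12\right),$$

and let $G\equiv\sum_S\gamma(S)$. The last two terms have the same sum for every binning of $J$, so minimizing $G$ is equivalent to minimizing $F_\beta$. In terms of the relative width $u\equiv\delta/\Delta$, equation (7) gives

$$\gamma(S)=P\psi(u)+\frac{12\delta^5A_1}{\Delta^2}+\delta^3A_2,\qquad\psi(u)\equiv\frac{u^2-1}2-\ln u.\tag{8}$$

For $|u-1|\le1/2$, we can therefore write

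$$\gamma(S)=\Delta f(m)\Phi(u)+\Delta^3r_1,\tag{9}$$

$$-P\ln P=-\int_Sf\ln f-P\ln\Delta-\Delta f(m)\,u\ln u+\Delta^3r_2.\tag{10}$$

Here $r_1$ and $r_2$ are smooth in $(m,u,\Delta)$, including at $\Delta=0$. The function $\Phi(u)\equiv u\psi(u)$ satisfies $\Phi(1)=\Phi'(1)=0$ and $\Phi''(1)=2$.

Call a bin *normal* if $u=1+O(\sqrt\Delta)$. Theorem B in Appendix B shows that an optimal binning of $J$ has only normal bins.

For a binning with boundaries $t_0<\dots<t_M$ and midpoints $m_i$, put $f_i\equiv f(m_i)$. We use the inner product and norm

$$\langle\xi,\xi'\rangle\equiv\Delta\sum_{i=1}^Mf_i\xi_i\xi_i',\qquad\|\xi\|^2\equiv\langle\xi,\xi\rangle.$$

**Theorem 1 (Stiffness Theorem).** *Suppose that all bins have $|u_i-1|\le\epsilon\le1/2$. Move the boundaries to $t_i+sv_i$, where $v_0=v_M=0$, and put $\xi_i\equiv(v_i-v_{i-1})/\Delta$. Then at $s=0$,*

$$\frac{d^2G}{ds^2}=[2+O(\epsilon+\Delta)]\,\|\xi\|^2,\qquad\frac{dH}{ds}=-\langle1,\xi\rangle+O(\epsilon+\Delta)\|\xi\|.$$

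*Proof.* The relative width $u_i$ changes at rate $\xi_i$, and the midpoint at rate $\bar v_i=(v_i+v_{i-1})/2$. Since $M\Delta=O(1)$, Cauchy–Schwarz gives $|\bar v_i|\le\Delta\sum_j|\xi_j|=O(\|\xi\|)$. By (9), the second derivative of $\gamma(S_i)$ is

$$\Delta\left[f\Phi''\xi_i^2+2f'\Phi'\xi_i\bar v_i+f''\Phi\bar v_i^2\right]+O\bigl(\Delta^3(\xi_i^2+\bar v_i^2)\bigr).$$

Here $\Phi''=2+O(\epsilon)$ and $\Phi,\Phi'=O(\epsilon)$, so summing proves the first claim.

The first two terms on the right of (10) have constant sums. The other two have derivative

$$-\Delta f_i\xi_i+O\bigl((\epsilon\Delta+\Delta^3)(|\xi_i|+|\bar v_i|)\bigr),$$

and summing proves the second claim. ∎

The only restriction on $\xi$ is $\sum\xi_i=0$, which says that $\xi$ is orthogonal to the vector $1/f$ with entries $1/f_i$. Let $\xi^*$ be the projection of the constant vector $1$ onto this hyperplane. Then

$$\max_\xi\frac{\langle1,\xi\rangle^2}{\|\xi\|^2}=\langle1,\xi^*\rangle=\|\xi^*\|^2=\|1\|^2-\frac{\langle1,1/f\rangle^2}{\|1/f\|^2}.\tag{11}$$

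For normal bins, the inner products on the right are asymptotically Riemann sums. The quantity in (11) thus equals $\chi(J)+o(1)$, where

$$\chi(J)\equiv\int_Jf-\frac{|J|^2}{\int_J1/f}.$$

### C. An upper bound on what is hidden

Moving boundaries only in the interior of the support gives a bound that requires nothing of $f$ at the endpoints.

**Theorem 2 (Visibility Theorem).** *Suppose that $f$ is smooth and positive on an open subset of $(0,\pi)$ that has probability one and components $U_k$. Then the limit superior in (2) is at most*

$$\sum_k\frac{|U_k|^2}{\int_{U_k}1/f}.\tag{12}$$

*Proof.* Choose compact intervals $J_k\subset U_k$ for finitely many $k$, and put $\chi\equiv\sum_k\chi(J_k)$.

By (6), optimal binnings have $D\to0$ as $\beta\to0$. A bin that contains a subinterval of $J_k$ of fixed length has loss bounded below, so the boundaries become dense in $J_k$. Because $F_\beta$ is a sum over bins, the binning between the outermost boundaries in $J_k$ is optimal for the interval they span. Its bins are therefore normal.

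Move these boundaries in the direction $\xi^*$, simultaneously in every $J_k$. Optimality gives $dF_\beta/ds=0$. Theorem 1 and (11) give

$$\frac{d^2F_\beta}{ds^2}=2\beta[\chi+o(1)],\qquad\frac{dH}{ds}=-\chi+o(1),$$

where $o(1)$ refers to $\beta\to0$.

Now fix a small $\beta$ at which $L$ is twice differentiable, as a concave function is almost everywhere. For all small $s$ and $\tau$,

$$L(\beta+\tau)\le F_\beta(s)+\tau H(s).$$

Put $s=\tau/(2\beta)$. The two sides agree to first order in $\tau$, and comparing their second-order terms gives

$$-L''(\beta)\ge\frac{\chi-o(1)}{2\beta}.\tag{13}$$

All values of $L'$ are visible. The values that a monotone function takes at its continuity points have measure at least the integral of the absolute value of its derivative. By (13), the values of $L'$ on $[\beta,1]$ thus have measure at least $[\chi-o(1)]\frac12\ln(1/\beta)$. None of them exceeds $L(\beta)/\beta\le\frac12\ln(1/\beta)+O(1)$.

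The visible entropies therefore have lower density at least $\chi$. Letting the $J_k$ exhaust the components proves the bound. ∎

### D. Locating the jumps

Call $f$ *regular* if it is smooth and positive on a compact interval $J\subset(0,\pi)$ and zero elsewhere. In this case $\eta>0$. Put

$$\ell\equiv|J|,\qquad N\equiv\ell/\Delta,\qquad h\equiv-\int f\ln f,\qquad\kappa\equiv\ell^2\int_Jr_1(m,1,0)\,dm.$$

The definition of $G$ now reads

$$F_\beta/\beta=h-\ln\Delta+\tfrac12+G.\tag{14}$$

The preferred number of bins is $N$, which is usually not an integer. We next compute the effect of using $M$ bins instead.

Let $\Omega_M(\beta)$ be the convex set of boundary vectors of $M$-bin binnings with all $|u_i-1|\le\epsilon_0$. By Theorem 1, we can fix $\epsilon_0>0$ so that $G$ has positive definite Hessian on $\Omega_M(\beta)$ for all small $\beta$.

**Theorem 3 (Branch Theorem).** *Let $f$ be regular and fix $K$. For large $N$ and $|M-N|\le K$, the function $F_\beta$ has a unique minimizer $Z_M(\beta)$ in $\Omega_M(\beta)$. This minimizer is interior and depends smoothly on $\beta$. Uniformly in $x\equiv M-N$, its excess cost and entropy satisfy*

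$$G_M=\frac{\eta x^2+\kappa+o(1)}{N^2},\tag{15}$$

$$H_M=h-\ln\Delta+\frac{\eta x+o(1)}N,\tag{16}$$

$$\frac{dH_M}{d\ln N}=1-\eta+o(1).\tag{17}$$

*Proof.* Strict convexity gives uniqueness. Equal bins have $u=1+O(\Delta)$ and hence $G=O(\Delta^2)$. By Theorem B, the minimizer has normal bins, so it is interior. The implicit function theorem gives smoothness.

For any $M$ normal bins, put $y_i\equiv u_i-1$. Equations (9) and (10) give

$$G=[1+o(1)]\|y\|^2+\frac{\kappa+o(1)}{N^2},$$

$$H=h-\ln\Delta-\langle1,y\rangle+O(\|y\|^2+\Delta^2).$$

The widths add up to $\ell$, so $\langle1/f,y\rangle=-x\Delta$. Split $y$ into parts parallel and orthogonal to $1/f$. Since $\|1/f\|^2=R+o(1)$ and $\langle1,1/f\rangle=\ell+o(1)$,

$$\|y^\parallel\|^2=\frac{\eta x^2+o(1)}{N^2},\qquad\langle1,y^\parallel\rangle=-\frac{\eta x+o(1)}N.$$

As a competitor, choose $y_i$ proportional to $1/f$ evaluated at the midpoints of the equal bins, scaled so that the widths add up to $\ell$. Its own midpoints differ from those by $O(\Delta)$, so it has $\|y^\perp\|=O(\Delta^2)$. The minimizer must therefore have $\|y^\perp\|=o(\Delta)$. This proves (15) and (16).

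Let $Q$ be the Hessian of $G$ in the interior boundaries. Differentiating $\nabla D+\beta\nabla H=0$ with respect to $\beta$ gives $\beta Q\,dt/d\beta=-\nabla H$. Hence

$$-\beta\frac{dH_M}{d\beta}=\nabla H^{\mathsf T}Q^{-1}\nabla H=\max_v\frac{(\nabla H\cdot v)^2}{v^{\mathsf T}Qv}=\frac{1-\eta+o(1)}2,$$

by Theorem 1 and (11). Since $d\ln N=-d\beta/(2\beta)$, this is (17). ∎

**Theorem 4 (Jump Theorem).** *Let $f$ be regular. There are numbers $N_M=M+\frac12+o(1)$ such that, for all large $M$:*

1. *For $N_{M-1}<N<N_M$, the only optimal binning is $Z_M(\beta)$.*
2. *Across this range, its entropy rises continuously by $[1-\eta+o(1)]/M$.*
3. *At $N_M$, exactly $Z_M$ and $Z_{M+1}$ are optimal, and the entropy jumps by $[\eta+o(1)]/M$.*

*Proof.* By Theorem B, an optimal binning consists of $N+O(1)$ normal bins, so it is one of the $Z_M(\beta)$. By (15), its number of bins is within $\frac12+o(1)$ of $N$. For $M\le N\le M+1$, only $Z_M$ and $Z_{M+1}$ can therefore be optimal.

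Both are stationary points of $F_\beta$, so their cost difference has $\beta$-derivative $H_{M+1}-H_M$. By (16), this equals $[\eta+o(1)]/M>0$, so the costs cross at most once. By (15), they do cross, at $N=M+\frac12+o(1)$. This proves the first and third claims. The optimal entropy is monotonic because $L$ is concave, and integrating (17) gives the second claim. ∎

We can now answer our question.

**Theorem 5 (Hidden Fraction Theorem).** *If the density of $W$ is smooth on a closed subinterval of $[0,1]$ and zero elsewhere, then the hidden fraction exists and equals $\eta$.*

*Proof.* The function $f(\theta)=\frac12\rho(w(\theta))\sin\theta$ is smooth on the corresponding closed interval.

If $f$ has no zero there, it is regular. By Theorem 4, the large entropies split into alternating visible and hidden intervals, of lengths $[1-\eta+o(1)]/M$ and $[\eta+o(1)]/M$. Since $\sum1/M$ diverges, the hidden fraction is $\eta$.

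If $f$ has a zero, then every component of $\{f>0\}$ has an endpoint where $f$ vanishes. Since $f$ is Lipschitz, $\int1/f$ diverges on every component. Thus $\eta=0$, and Theorem 2 shows that the hidden fraction is zero. ∎

### E. The shape of the frontier

We now determine what the hidden parts look like. We measure entropy by the effective number of bins

$$n\equiv\ell e^{H-h}.$$

**Theorem 6 (Frontier Shape Theorem).** *Let $f$ be regular and nonconstant. As $H\to\infty$,*

$$D_*(H)=\frac{\ell^2}{24n^2}\left[1+\frac2{n^2}\left(\kappa+\frac\eta{1-\eta}\operatorname{dist}(n,\mathbb Z)^2+o(1)\right)\right].\tag{18}$$

*For large $H$, the frontier $I_*$ consists of smooth, strictly increasing, strictly concave arcs, one for each number of bins $M$. Consecutive arcs meet at $n=M+\frac12+o(1)$, where the slope jumps upward.*

*Proof.* We first compute the curve traced by each branch. By (16), the entropy of $Z_M(\beta)$ corresponds to

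$$n=M+(1-\eta)(N-M)+o(1).\tag{19}$$

Fix $K$. By (17) and (19), for large $H$ and $|M-n|\le K$ there is a unique $\beta_M$, with $|N-M|\le(K+1)/(1-\eta)$, at which $Z_M$ has entropy $H$. Call its loss $\widehat D_M(H)$. Stationarity gives $\widehat D_M'=-\beta_M$, so $\widehat D_M$ is smooth, strictly decreasing and strictly convex.

At $\beta=\beta_M$, put $z\equiv\ln(n/N)=[\eta x+o(1)]/N$. Equation (14) gives

$$\widehat D_M=\frac{\ell^2}{24n^2}e^{2z}(1+2G_M-2z)=\frac{\ell^2}{24n^2}\left[1+2G_M-2z^2+O(n^{-3})\right].$$

Substituting (15) and $x=(M-n)/(1-\eta)+o(1)$, we obtain

$$\widehat D_M(H)=\frac{\ell^2}{24n^2}\left[1+\frac2{n^2}\left(\kappa+\frac{\eta\,(n-M)^2}{1-\eta}+o(1)\right)\right].\tag{20}$$

Next we show that no binning beats these branches. Let $M_0$ be an integer nearest to $n$. Consider any binning $Z$ with $H(Z)\le H$ and $D(Z)\le\widehat D_{M_0}(H)$, and evaluate its excess cost at $\Delta=\ell/n$. By (14) and (20),

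$$G\le D(Z)/\beta-\tfrac12\le O(\Delta^2).$$

Theorem B merges the very narrow bins of $Z$ into their neighbors. The result $Z'$ has $M$ normal bins, where $|M-n|$ is bounded by a constant depending only on $f$. Take $K\ge1$ to be at least this constant. Since $\beta_M/\beta\to1$, we have $Z'\in\Omega_M(\beta_M)$, and the merging does not increase $F_{\beta_M}$. Therefore

$$D(Z)+\beta_MH\ge F_{\beta_M}(Z)\ge F_{\beta_M}(Z')\ge\widehat D_M(H)+\beta_MH.\tag{21}$$

Equality throughout requires $Z=Z_M(\beta_M)$. We conclude that $D_*=\min_{|M-n|\le K}\widehat D_M$, which gives (18).

For $M\le n\le M+1$, equation (20) leaves only $\widehat D_M$ and $\widehat D_{M+1}$ as candidates for the minimum. By (19), the value of $N$ on the first branch exceeds that on the second by $\eta/(1-\eta)+o(1)>0$. Thus $\beta_{M+1}>\beta_M$, and $\widehat D_{M+1}-\widehat D_M$ is strictly decreasing. By (20), it vanishes at $n=M+\frac12+o(1)$. There the slope of $I_*$ jumps from $\beta_M$ to $\beta_{M+1}$. ∎

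**Corollary 6.1.** *Under the same assumptions, a binning that maximizes $I(Z,Y)$ for a given large number of bins lies strictly below the frontier.*

*Proof.* As the number of bins grows, the loss of such a binning tends to zero. Its entropy then tends to infinity, because $D_*$ is positive and nonincreasing. If it lay on the frontier, the equality case of (21) would make it some $Z_M(\beta)$. There $\nabla D=-\beta\nabla H$, which is nonzero by (17). But a maximizer for a given number of bins has $\nabla D=0$. ∎

## III. Results

### A. Analytic warmup example

Let $W$ be uniform on an interval of length $a<1$ centered at $1/2$. Equation (3) gives

$$\eta=\frac{(\arcsin a)^2}{a\operatorname{artanh}a}.$$

This tends to 1 as $a\to0$ and to 0 as $a\to1$, so every intermediate value occurs. If $W$ is uniform on $[0.01,0.99]$, about 83% of the frontier is hidden. If $W$ is uniform on all of $[0,1]$, the hidden fraction is zero.

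### B. The original circus tent

In the toy example of [1], the two classes are equally likely and $X=(x_1,x_2)\in[0,1]^2$. Given the class, the coordinates are independent, with density $2x$ if $Y=1$ and $2(1-x)$ if $Y=2$. The density of $W$ is unbounded, so we use Theorem 2.

The odds $o=W/(1-W)$ are the product of the two factors $x_i/(1-x_i)$. Given $Y=2$, each factor has density $2/(1+s)^3$, so $o$ has conditional density

$$q(o)=\int_0^\infty\frac4{(1+s)^3(1+o/s)^3}\,\frac{ds}s.$$

For $o<1$, splitting the integral at $s=o$ and $s=1$ gives $q(o)\le4\ln(1/o)+8/3$.

The unconditional density of $o$ is $(1+o)q(o)/2$, and $o=\tan^2(\theta/2)$. Hence $f$ is smooth and positive on $(0,\pi)$, with

$$f(\theta)=O\bigl(\theta\ln(1/\theta)\bigr)\quad\text{as }\theta\to0.$$

It follows that $\int1/f=\infty$, so **the hidden fraction of this example is zero**. The convex segments that dominate the frontier plotted in [1] occupy a vanishing fraction of it at high resolution.

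### C. Interpretation of the results

Equation (9) describes a chain of springs stretched between two walls. Each bin is a spring with natural length $\Delta$ and stiffness proportional to $f$. Lowering $\beta$ shortens the natural length and builds tension, which is released when a new bin appears.

If all springs are equally stiff, the tension moves nothing to leading order, so the entropy changes only in jumps. Otherwise the soft springs stretch and the stiff ones shorten. The stiff springs are the probable bins, so this raises the entropy continuously. The integral $R$ measures the compliance of the whole chain. When it diverges, bins of negligible probability absorb the mismatch, and jumps account for a vanishing share of the entropy.

### D. Real-world issues

The hidden fraction is sensitive to small changes in the density. The following case of equality in Theorem 2 makes this precise.

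**Theorem 7 (Gap Theorem).** *If $f$ is smooth and positive on finitely many disjoint compact intervals $J_k\subset(0,\pi)$ and zero elsewhere, then the hidden fraction is $\sum_k|J_k|^2/\int_{J_k}1/f$.*

*Proof.* For small $\beta$, suppose that an optimal bin has mass on both sides of a gap. By the argument in the proof of Theorem 2, its two neighbors are normal. At one of its endpoints $t$, the distance from $w(t)$ to its class probability $c$ is bounded below. Stationarity in $t$ gives

$$d(w(t)\|c)-\beta\ln P=d(w(t)\|c')-\beta\ln P',$$

where primes refer to the neighbor. The left side is bounded away from zero and the right side tends to zero, a contradiction.

The problem thus splits into regular problems with densities $f/P_k$ on $J_k$, where $P_k=\int_{J_k}f$. Up to a constant, the optimal entropy is the $P_k$-weighted sum of their optimal entropies. Each of these grows like $\frac12\ln(1/\beta)$. By Theorem 4, the $k$th gains the fraction $|J_k|^2/(P_k\int_{J_k}1/f)$ of this in jumps. Taking the weighted sum completes the proof. ∎

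Every density is an $L^1$ limit of step functions with gaps, which have hidden fraction 1. It is also an $L^1$ limit of smooth densities with a zero, which have hidden fraction 0. No finite sample can therefore determine the hidden fraction without assumptions on the density.

## IV. Conclusions & Discussion

For smooth binary classification tasks, we have shown that the fraction of the Pareto frontier missed by DIB is a ratio of two means of one density. In the regular, nonconstant case, the circus tent does not survive at high resolution. Its corners leave the frontier, its convex segments disappear, and DIB jumps across notches between concave arcs.

### A. Relation to entropy-constrained quantization

Our proofs also apply to a real source of density $f$ on a bounded interval, with loss $\frac12(\theta-c)^2$ and $c$ the mean of the bin. The bound (6) and the expansion (7) hold as before. Merging two bins costs exactly $\frac12(c-c')^2PP'/(P+P')$, which obeys the merging bounds in the appendices up to constants.

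For smooth $f$, Lagrangian quantizer design thus reaches the fraction $1-\ell^2/R$ of all high rates. For constant $f$ this is zero, in agreement with [9]. For positive nonconstant $f$, equation (18) gives the first correction to the Gish–Pierce formula [7].

### B. Outlook

Our results are asymptotic, and we have not determined how many bins are needed before they become accurate.

For unbounded densities that are smooth and positive on $(0,1)$ and have $R<\infty$, such as beta densities with both parameters below one, we have proved only that the hidden fraction is at most $\eta$. Equality would require control of the first few bins near each singular endpoint.

It would also be interesting to treat three or more classes. The bins then form a network that can shear as well as stretch, and we do not know whether a comparable formula holds.

## Appendix A: Finite binnings suffice

The first claim below is essentially the contiguous binning theorem of [1]; see [11] for squared error. We include a proof for completeness.

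**Theorem A.** *Suppose that $W$ has a density. Then (1) is unchanged if $Z$ is restricted to binnings. For every $\beta>0$ an optimal binning exists, and every DIB optimum has the same entropy as some optimal binning.*

*Proof.* Lumping together all but the first $k$ values of $Z$ does not increase $H$, and it recovers $H$ and $D$ as $k\to\infty$. So suppose that $Z$ takes finitely many values, and order them by $c_Z=\mathbb E[W|Z]$. Let $Z'$ be the binning with the same masses in the same order.

In $\mathbb E\,d(W\|c_Z)$, the only term that depends on the coupling of $W$ and $Z$ is $-\mathbb E\bigl[W\ln\frac{c_Z}{1-c_Z}\bigr]$. By the rearrangement inequality, the monotone coupling minimizes it. Recomputing the class probabilities can only lower the loss further. Thus $H(Z')=H(Z)$ and $D(Z')\le D(Z)$, which proves the first claim.

Now merge two bins with class probabilities $c$ and $c'$, and let $E$ be the drop in entropy. The channel from these two bins to $Y$ can be simulated by one that ignores its input with probability $1-|c-c'|$. The loss therefore rises by at most $|c-c'|E$.

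Take a sequence of binnings with $F_\beta\to L(\beta)$. In each, merge neighbors with $|c-c'|\le\beta/2$ until there are none. Every merge lowers $F_\beta$ by at least $\beta E/2$, so the total drop in entropy tends to zero along the sequence. At most $1+2/\beta$ bins remain. A subsequence of the boundary vectors converges, and by continuity its limit is optimal. Starting from a sequence that approximates a given optimum as above, we obtain a limit with the same entropy. ∎

## Appendix B: Nearly optimal bins have nearly equal widths

We use the setting of Section II B, and call a bin a *sliver* if $u<1/2$.

**Theorem B.** *Fix $K$, and suppose that a binning of $J$ has $G\le K\Delta^2$. For small $\Delta$, with constants depending only on $K$, $f$ and $J_0$:*

1. *The slivers have total width $O(\Delta^2)$, and all other bins are normal.*
2. *Merging the slivers into their neighbors leaves $|J|/\Delta+O(1)$ normal bins. If there was a sliver, this strictly lowers $F_{\beta'}$ for every $\beta'\ge\beta/2$.*

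*In particular, an optimal binning of $J$ consists of $|J|/\Delta+O(1)$ normal bins.*

*Proof.* We claim that for some constant $c_0>0$, every bin satisfies

$$\gamma(S)\ge P\,[c_0\psi(u)-O(\Delta^2)].\tag{22}$$

For $\delta$ below a small constant $\delta_0$, equation (8) gives $\gamma/P=\psi(u)+O(\delta^2(1+u^2))$. If $u\le2$, the error is $O(\Delta^2)$. If $u>2$, it is absorbed by $\psi(u)\ge u^2/5$. For $\delta\ge\delta_0$, the ratio $D(S)/P$ is bounded below, so $\gamma/P$ is at least a positive multiple of $\Delta^{-2}$, while $\psi(u)=O(\Delta^{-2})$. This proves (22).

Summing (22) and using $P\ge u\Delta\min f$ gives $\sum u_i\psi(u_i)=O(\Delta)$. Since $\psi(u)\ge(u-1)^2/2$,

$$\sum_{\text{slivers}}u_i=O(\Delta),\qquad\sum_{\text{others}}(u_i-1)^2=O(\Delta).$$

This proves the first claim. There are $O(1/\Delta)$ normal bins, so Cauchy–Schwarz gives $\sum_{\text{others}}(u_i-1)=O(1)$. Their number is therefore $|J|/\Delta+O(1)$.

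Repeatedly merge a sliver, of mass $P$, into an adjacent normal bin, of mass $P'$. The normal bins stay normal throughout. The two class probabilities differ by $O(\Delta)$, so by (5) the loss rises by at most

$$O(\Delta^2)\frac{PP'}{P+P'}=O(\beta P).$$

The entropy falls by at least $P\ln(P'/P)\ge P[\ln(1/\Delta)-O(1)]$. Each merge thus strictly lowers $F_{\beta'}$ for $\beta'\ge\beta/2$, which proves the second claim.

Finally, $\lceil|J|/\Delta\rceil$ equal bins have $G=O(\Delta^2)$ by (9). An optimal binning therefore satisfies the hypothesis, and by the second claim it has no slivers. ∎
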